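# The Optimal Outage Exponent for Double-Integrator Vehicles over State-dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Lemmon's self-triggered scheme for Vehicular Networked Systems (VNS) is analyzed under the premise that the vehicles remain within communication range. This paper studies what can be guaranteed without that premise. The tracking error is a double integrator, and the unknown acceleration is at most a fraction $\mu<1$ of the follower's limit. The follower learns the state only from acknowledged packets, which are sent with a positive minimum spacing. Their delivery probability peaks at $p<1$ and decays with distance at a rate satisfying an integral test. On a line, the best tail exponent of the outage duration over all causal schemes, for the worst disturbance, is exactly

$$\theta=\frac{-\ln(1-p)}{\ln\rho},\qquad \rho=\frac{1+\sqrt\mu}{1-\sqrt\mu}.$$

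It does not depend on the packet rate, packet size or radio range, and a one-bit event-triggered scheme attains it. If the disturbance may react to past receptions, a bounded $m$-th moment requires $p>1-\rho^{-(2m+1)}$, and this threshold is asymptotically exact as $\mu\to0$. Under such disturbances, every scheme in two or more dimensions, and every scheme that transmits on a fixed clock, eventually loses the link forever with probability one.

## I. Introduction

### A. Background and Motivation

The wireless link in a VNS degrades as the vehicles separate. A burst of lost packets lets the tracking error grow, and the larger error makes further losses more likely. An outage can therefore become permanent.

Hu and Lemmon [1] describe this coupling by a state-dependent exponentially bounded burstiness (SD-EBB) model. They propose a self-triggered scheme with a positive minimum inter-event time (MIET). For bounded disturbances they state boundedness in expectation and an $O(1/\Delta)$ bound on the probability of an error larger than $\Delta$. Their analysis supposes that the state stays within communication range. They also ask how well designs that combine event triggering with a fixed clock cope with long bursts.

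This paper removes the range premise for the double-integrator vehicle model and optimizes over all triggers, codes and controllers. During a long outage the follower must move in order to find the link again. Its inertia limits how often it can pass the leader, and this limit determines the answer.

### B. Related Work and Contributions

The SD-EBB model comes from [2], [3], where the controller is switched according to the channel state. Later triggered designs include [4], [5] and, for action-dependent losses, [6]. We know of no lower bound for a distance-dependent link that ranges over all triggers, codes and motions.

For channels independent of the state, critical loss probabilities and data rates are governed by unstable eigenvalues [7], [8]. Those conditions give no obstruction for a double integrator. The threshold found here comes from the actuator bound and the state dependence of the channel.

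The closest mathematics is in linear search, where geometric zigzags and randomized targets are classical [9], [10]. Variants treat an escaping target of unknown speed [11], an accelerating searcher [12], and unreliable detection [13], [14]. These works study competitive ratios. Our problem combines inertia, an accelerating target and unreliable detection. Short back-and-forth motions are known to help under unreliable detection [13], so the lower bound must cover them too.

The contributions, for the model of Sections II–IV, are as follows.

- A sharp inequality bounds how often a path of bounded acceleration can meet a randomly chosen parabola (Lemma 5.1).
- On a line, the optimal outage exponent is determined for every $\mu\in(0,1)$ (Theorems 5.2 and 5.5).
- On a line, moment stability has a necessary condition and a sufficient condition on $p$ whose thresholds agree asymptotically as $\mu\to0$ (Corollary 5.6). A gap remains for fixed $\mu$, and the sufficient condition requires $\mu$ to be small.
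- In two or more dimensions, the range premise of [1] cannot be removed by any scheme with a MIET. Schemes on a fixed clock fail even on a line, however fast the clock (Theorem 5.3).

The encoder uses the zooming idea of [15] and the fact that a level-crossing time conveys a position [16]. The moment bound uses a last-visit decomposition, as in [17]. The count of separated instants in the Appendix follows the idea of Gallagher's sampling inequality [18].

Sections II–IV give the model, objectives and assumptions. Section V states the results, Section VI gives a numerical example, and Section VII concludes. Most proofs are in the Appendix.

**Notations.** The infinity norm is $|\cdot|$, and $\#$ denotes cardinality. A set of times is *$\delta$-separated* if its elements are at least $\delta$ apart. The letter $C$ denotes positive finite constants that may change between lines. In the lower bounds they depend only on $\mu,\delta,g,d$ and $m$.

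## II. System Description

### A. Vehicular Dynamics

The position error $y\in\mathbb R^d$ of a follower relative to its leader satisfies

$$\ddot y=u-w,\qquad |u|\le1,\qquad |w|\le\mu,\qquad 0<\mu<1. \tag{1}$$

Here $u$ is the follower's acceleration, normalized by its limit, and $w$ is the unknown acceleration of the leader. The state is $x=(y,\dot y)$. The initial state is deterministic and satisfies a known bound $|x(0)|\le\Delta_0$.

### B. Event-based Communication and Remote Control

The transmitter knows the past of $x$ and receives instantaneous acknowledgements. It chooses transmission instants $t_1<t_2<\cdots$ subject to a MIET,

$$t_{k+1}-t_k\ge\delta>0,\qquad t_0=0.$$

Each packet has $R\ge1$ bits. The controller computes $u(t)$ from $t$ and from the contents and arrival times of the packets received so far. The two ends may share a random seed.

A *scheme* is any measurable causal choice of trigger, encoder and controller. It is *clocked* if every $t_k$ lies in $\delta\mathbb Z$. Periodic and periodic event-triggered schemes [19] are clocked. A scheme is *self-triggered* if it samples $x$ only at $\delta$-separated instants and, at each sample, fixes the next sampling instant and whether to transmit then.

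### C. State-dependent Fading Channel

Given the entire past, the packet sent at $t_k$ is lost with probability

$$e^{-g(|y(t_k)|)}, \tag{2}$$

and otherwise arrives at once.

The SD-EBB model of [1], with position as the channel variable, requires the number $R_k$ of delivered blocks of bits to satisfy

$$\Pr\{R_k\le h(|y|)-\sigma\}\le e^{-\gamma(|y|)\sigma},\qquad 0\le\sigma\le h(|y|). \tag{3}$$

Put $g=h\gamma$. If a packet has at least $h(0)$ blocks, then channel (2) satisfies (3). Conversely, taking $\sigma=h$ shows that any channel satisfying (3) conditionally on the past delivers its first bit with probability at least $1-e^{-g}$. Our constructions use only a lower bound on the delivery probability. Their one-bit versions therefore work over every such channel.

## III. Problem Formulation

Let $\tau_0=0$ and let $\tau_j$ be the $j$-th reception time, or $\infty$ if there is none. On $\{\tau_j<\infty\}$, the $j$-th *outage* lasts $D_j=\tau_{j+1}-\tau_j$. Let $\mathcal F_j$ denote the history up to $\tau_j$, including the seed. The first objective is to make the tail of $D_j$ decay as fast as possible. The second is stability.

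**Definition 3.1.** For $m>0$, a scheme is *$m$-stable* if $\sup\mathbb E|x(t)|^m<\infty$. It is *$0$-stable* if $\sup\Pr\{|x(t)|\ge\Delta\}\to0$ as $\Delta\to\infty$. The suprema are over times, initial states and admissible disturbances.

The cases $m=1$ and $m=0$ are the counterparts of boundedness in expectation (**E2**) and practical stability in probability (**P2**) in [1].

## IV. Assumptions

The following assumptions hold throughout.

**Assumption 4.1.** The function $g:\mathbb R_+\to\mathbb R_+$ is continuous and nonincreasing, with $0<g(0)<\infty$ and

$$\int_0^\infty g(s^2)\,ds<\infty. \tag{4}$$

Condition (4) holds for a finite radio range, for Rayleigh fading with path loss, and whenever $g(r)=O(r^{-1/2-\varepsilon})$ for some $\varepsilon>0$.

**Assumption 4.2.** The follower has no other measurement of $x$, and a lost packet leaves no trace at the receiver. A disturbance is admissible if it is measurable, satisfies $|w|\le\mu$, and does not anticipate channel outcomes. It may depend on past receptions.

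## V. Main Results

Define

$$p=1-e^{-g(0)},\qquad \rho=\frac{1+\sqrt\mu}{1-\sqrt\mu},\qquad \theta=\frac{g(0)}{\ln\rho}.$$

Let $\pi$ be the probability measure on $[-\mu,\mu]$ given by

$$\pi(d\xi)=\frac{d\xi}{\Lambda(1-\xi^2)},\qquad \Lambda=\ln\frac{1+\mu}{1-\mu}.$$

The following lemma bounds how often any follower can pass a leader whose constant acceleration is drawn from $\pi$.

**Lemma 5.1.** Let $0<A<B$, and let $c:[A,B]\to\mathbb R$ have a 1-Lipschitz derivative. Put $N(\xi)=\#\{t\in[A,B]:c(t)=\xi t^2/2\}$. Then

$$\int N\,d\pi\le\log_\rho\frac BA+\log_\rho\frac1{1-\mu}+3. \tag{5}$$

*Proof.* Put $z=2c/t^2$, so that $\dot z=2(\dot c-zt)/t^2$. Call a component of $\{t\in(A,B):\dot z\ne0\}$ a *run*. The critical values of a $C^1$ function of one variable form a null set. Hence

$$\int N\,d\pi=\sum_{\text{runs }I}\pi(z(I)).$$

Runs with an endpoint at $A$ or $B$ contribute at most 2. Take any finite family $I_0<I_1<\dots<I_n$ of the other runs with $\pi(z(I_i))>0$. At their endpoints, $\dot c=zt$.

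Both $t+\dot c$ and $t-\dot c$ are nondecreasing. One endpoint of $I_0$ has $z>-\mu$, and the other has $z<\mu$. From the end of $I_0$ onward, both functions are therefore at least $(1-\mu)A$. On that range,

$$V(t)=\sqrt{t^2-\dot c(t)^2}$$

is nondecreasing and lies in $[(1-\mu)A,B]$. At the endpoints of later runs, $|z|<1$ and $V=t\sqrt{1-z^2}$.

Consider $I_i=(\alpha,\beta)$ with $i\ge1$, and put $z_0=z(\alpha)$, $z_1=z(\beta)$. By symmetry, assume $z_0<z_1$. Then

$$\int_\alpha^\beta\ddot c\,dt=z_1\beta-z_0\alpha,\qquad \int_\alpha^\beta t\,\ddot c\,dt=\tfrac12(z_1\beta^2-z_0\alpha^2).$$

For every real $s$, the bound $|\ddot c|\le1$ gives $2\int_\alpha^\beta(s-t)\ddot c\,dt\le(s-\alpha)^2+(\beta-s)^2$. Equivalently,

$$2s^2-2s\big[(1-z_0)\alpha+(1+z_1)\beta\big]+(1-z_0)\alpha^2+(1+z_1)\beta^2\ge0.$$

The discriminant is nonpositive, which means

$$V(\alpha)^2+V(\beta)^2\ge2(1-z_0)(1+z_1)\alpha\beta.$$

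Dividing by $2V(\alpha)V(\beta)$ yields

$$\cosh\ln\frac{V(\beta)}{V(\alpha)}\ge e^{\ell},\qquad \ell=\int_{z_0}^{z_1}\frac{d\xi}{1-\xi^2}.$$

The function $\phi(\ell)=\operatorname{arcosh}(e^\ell)$ is increasing and concave, since $\phi'(\ell)=(1-e^{-2\ell})^{-1/2}$. Also $\phi(0)=0$ and $\phi(\Lambda)=\ln\rho$. As $V(\beta)\ge V(\alpha)$,

$$\ln\frac{V(\beta)}{V(\alpha)}\ge\phi(\ell)\ge\min\{1,\ell/\Lambda\}\ln\rho\ge\pi(z(I_i))\ln\rho. \tag{6}$$

Summing gives $\sum_{i\ge1}\pi(z(I_i))\le\log_\rho\frac{B}{(1-\mu)A}$. The run $I_0$ contributes at most 1. Taking the supremum over finite families proves (5). ∎

The concavity in (6) rules out any gain from short back-and-forth motions. The full sweeps of Section V-C attain equality in (6).

### A. Limits for All Schemes

Let $w^*$ be the disturbance that is constant on each interval $[\tau_j,\tau_{j+1})$, with coordinates drawn afresh and independently from $\pi$ just after $\tau_j$.

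**Theorem 5.2.** Let $d=1$ and $w=w^*$. Every scheme, even one with packets of unlimited size, has the following properties.

(a) For all $j$ and $T\ge1$, $\Pr\{D_j>T\mid\mathcal F_j\}\ge C^{-1}T^{-\theta}$.

(b) If $m>0$ and $\theta\le2m+1$, then $\sup_t\mathbb E|y(t)|^m=\infty$.

(c) If $\theta\le1$, then $T^{-1}\int_0^T\Pr\{|y(t)|\le\Delta\}\,dt\to0$ as $T\to\infty$, for every $\Delta$.

**Theorem 5.3.** Let $w=w^*$, and suppose that $d\ge2$ or that the scheme is clocked. Even with packets of unlimited size, the expected total number of receptions is at most $C$, and

$$\int_0^\infty\Pr\{|y(t)|\le\Delta\}\,dt\le C\sqrt\Delta\qquad\text{for all }\Delta>0.$$

In particular, the link is almost surely lost forever, and the scheme is not $m$-stable for any $m\ge0$. The clocked case does not require a bound on $u$.

*Proofs.* See the Appendix.

**Remark 5.4.** Condition (4) is exactly what makes permanent loss possible. Every trajectory of (1) grows at most quadratically. If (4) fails, then $\sum_k g(|y(k\delta)|)$ dominates a fixed divergent series, so periodic transmission ends every outage almost surely.

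Both theorems use only the acceleration bound of the follower. They remain valid if the follower also has engine lag or steering constraints.

### B. Triggering to Attain the Limit

Define

$$\eta=2^{-R}\Big(1+\sqrt{\tfrac{2\mu}{1-\mu}}\Big)+(1+\sqrt2)\sqrt\mu\,\frac{1+\mu}{1-\mu}. \tag{7}$$

For example, $\eta<1$ when $R=1$ and $\mu\le0.02$, or when $R=5$ and $\mu\le0.1$.

**Theorem 5.5.** Let $d=1$, and fix any $\mu\in(0,1)$, $R\ge1$ and $\delta>0$. There is an event-triggered scheme satisfying the following with $r=0$, and a self-triggered scheme satisfying it with $r=4\mu\delta^2$. Both statements hold for every admissible disturbance.

(a) For all $j$ and $T>0$,

$$\Pr\{D_j>T\mid\mathcal F_j\}\le C_j\,T^{-g(r)/\ln\rho},$$

where $C_j$ is finite and $\mathcal F_j$-measurable, and $C_0$ is deterministic.

(b) Put $p_r=1-e^{-g(r)}$. If $\kappa>1$ and

$$p_r(1-\eta^\kappa)>1-\rho^{-\kappa}, \tag{8}$$

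then $\Pr\{|x(t)|\ge\Delta\}\le C\Delta^{-(\kappa-1)/2}$ for all $\Delta\ge1$. The constant is uniform over times, initial states and disturbances.

Theorems 5.2(a) and 5.5(a) show that $\theta$ is the exact optimal outage exponent. The self-triggered exponent tends to $\theta$ as $\delta\to0$, and equals $\theta$ if $g$ is constant on $[0,4\mu\delta^2]$.

**Corollary 5.6.** Let $d=1$, $m\ge0$ and $\kappa=2m+1$. An $m$-stable scheme exists only if

$$p>1-\rho^{-\kappa}.$$

One exists if $\eta<1$ and

$$p>\frac{1-\rho^{-\kappa}}{1-\eta^\kappa}.$$

Moreover, let $m^*$ be the supremum of the achievable $m$. For fixed $g$, $\delta$ and $R\ge1$, there is $b>0$ such that

$$m^*=\frac{\theta-1}2-O\big(e^{-b/\sqrt\mu}\big)\qquad\text{as }\mu\to0. \tag{9}$$

*Proofs.* See the Appendix.

**Remark 5.7.** The moment threshold is asymptotically exact in two senses. For a fixed channel, (9) determines the critical moment up to an exponentially small error, already with one-bit packets. For fixed $m$, the ratio of the two thresholds on $p$ tends to 1 when $\mu\to0$ and also $R\to\infty$.

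Thus, for this plant and small $\mu$, the best tail exponent of the tracking error has order $\mu^{-1/2}$. The bound in [1] has exponent 1.

### C. Design of the Controller, Encoder and Decoder

Put $H=r+\delta^2$ and $a_0=\sqrt{2(H+r)/\mu}$. Both ends maintain a nominal position $c$ and an *age* $a$, with $\ddot c=u$ and $\dot a=1$ between receptions. The error $e=c-y$ will satisfy

$$|e|\le\tfrac12\mu a^2-H,\qquad |\dot e|\le\mu a. \tag{10}$$

The two states $(c,\dot c)=\pm(\mu a^2/2,\ \mu a)$ are the upper and lower *corners*. By (10), $y\ge H$ at the upper corner and $y\le-H$ at the lower one. The scheme has four rules.

*Sweep.* From the lower corner at age $S$, apply $u=1$ until age $a^*=(1+\mu)S/(1-\sqrt\mu)$. Then apply $u=-1$ until age $\rho S$. From the upper corner, reverse the signs. If no packet arrives, start the next sweep immediately.

*Trigger.* The event-triggered scheme transmits at the first zero of $y$ in each sweep.

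The self-triggered scheme first samples at time 0. After a sample at time $s$ and any acknowledgement, it computes a prediction $\tilde y$ from $x(s)$, assuming $w=0$ and no further reception. Call $t\in[s+\delta,s+2\delta]$ *eligible* if $|\tilde y(t)|\le r/2$ and $t$ lies in a planned sweep in which no packet has been sent. The scheme next samples and transmits at the first eligible time. If there is none, it samples at $s+\delta$ without transmitting.

*Reset.* Divide $[-\mu a,\mu a]$ into $2^R$ equal cells. The packet names the cell containing $\dot e$. Let $\hat v$ be its midpoint. A reception ends the sweep and sets

$$c^+=0,\qquad \dot c^+=\dot c-\hat v,\qquad a^+=2^{-R}a+a_0. \tag{11}$$

*Return.* After a reset, put $\zeta=c-\mu a^2/2$ if $\dot c^+\ge0$, and $\zeta=c+\mu a^2/2$ otherwise. Brake $\zeta$ to rest, then move it from rest to rest at zero, always with $|\ddot\zeta|=1-\mu$. This respects $|u|\le1$ and ends at a corner, where the next sweep begins.

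Initially, take $c=\dot c=0$ and an age $a\ge a_0$ large enough for (10), and perform a return.

**Proposition 5.8.** For both schemes and every admissible disturbance, (10) always holds and each uninterrupted sweep ends at the opposite corner. Each sweep contains exactly one transmission. It occurs when $|y|\le r$, at least $\delta$ after the sweep begins. The ages $S_n$ at which successive sweeps begin satisfy

$$S_{n+1}=\rho S_n\ \text{ after a loss},\qquad S_{n+1}\le\rho\eta S_n+C\ \text{ after a reception}. \tag{12}$$

*Proof.* See the Appendix.

**Remark 5.9.** A controller that only drives its model-based estimate to zero, as in [1], does not suffice. Under $w\equiv\mu$ and no receptions, it has $|y(t)|\sim\mu t^2/2$. With a MIET, (4) then makes $\sum_k g(|y(t_k)|)$ finite. With positive probability, no packet ever arrives.

## VI. Leader-Follower Example

Consider a follower keeping abreast of a leader in an adjacent lane. The table evaluates the two thresholds of Corollary 5.6, rounded outward. If $p$ is below the left endpoint, no scheme is $m$-stable. If $p$ is above the right endpoint, the event-triggered scheme is $m$-stable.

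| $m$ | $\mu=0.01,\ R=4$ | $\mu=0.04,\ R=8$ |
|---|---|---|
| 0 | [0.181, 0.267] | [0.333, 0.707] |
| 1 | [0.452, 0.468] | [0.703, 0.826] |
| 2 | [0.633, 0.636] | [0.868, 0.906] |
| 4 | [0.835, 0.836] | [0.973, 0.978] |

Take $\mu=0.01$. For $p=0.63$, no packet rate, packet size or finite radio range gives a bounded mean-square error. For $p=0.64$, four-bit packets suffice with any prescribed MIET.

The model has no speed or collision constraints. It also does not cover the $\alpha$–$L$ example of [1], whose follower measures the distance on board.

## VII. Conclusion

For double-integrator vehicles under Assumptions 4.1 and 4.2, almost sure link recovery with a MIET is possible on a line. It is impossible in higher dimensions or on a fixed clock. On a line, the optimal outage exponent depends only on the peak delivery probability and the acceleration ratio. The exact moment threshold for fixed $\mu$ remains open, including whether moment stability is achievable when $\eta\ge1$.

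## Appendix

### Proof of Theorem 5.2

Steps 1 and 2 hold in every dimension.

*Step 1: Reduction to one path.* Condition on $\mathcal F_j$ and measure time from $\tau_j$. The input that will be applied if no further packet arrives is now fixed. If the new disturbance value is $\xi$, the position during the outage is

$$y_\xi(t)=c(t)-\xi t^2/2,$$

where $c$ is defined on $\mathbb R_+$, does not depend on $\xi$, and satisfies $|\ddot c|\le1$.

The instants at which the transmitter would send if all attempts failed form a $\delta$-separated set $\mathcal T(\xi)\subset[\delta,\infty)$. Write $\mathbb E_\xi$ for the average over $\xi$. By (2),

$$\Pr\{D_j>T\mid\mathcal F_j,\xi\}=e^{-X_T},\qquad X_T=\sum_{t\in\mathcal T(\xi),\ t\le T}g(|y_\xi(t)|). \tag{13}$$

Since $\pi$ has a bounded density, any given coordinate of $y_\xi(t)$ lies in $[-r,r]$ with probability at most

$$\psi(r,t)=\min\{1,Cr/t^2\},\qquad\text{and}\qquad\int_0^\infty\psi(r,t)\,dt\le C\sqrt r. \tag{14}$$

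Let $\nu=-dg$ be the Stieltjes measure of $g$ on $(0,\infty)$. It has mass $g(0)$, and $\int\sqrt r\,\nu(dr)=\int_0^\infty g(s^2)\,ds<\infty$. Also,

$$X_T=\int n_T(r)\,\nu(dr),\qquad n_T(r)=\#\{t\in\mathcal T(\xi):t\le T,\ |y_\xi(t)|\le r\}. \tag{15}$$

*Step 2: Counting attempts.* A *gap* is an open subinterval of $[1,T]$ on which $|y_\xi|>r$, with $|y_\xi|=r$ at both endpoints. Let $G_T(r)$ be the number of gaps.

At most $1/\delta$ attempts precede time 1. Between two consecutive instants in $[1,T]$ counted by $n_T(r)$, either there is a gap, or $|y_\xi|\le r$ throughout an interval of length at least $\delta$. By (14),

$$\mathbb E_\xi n_T(r)\le C(1+\sqrt r)+\mathbb E_\xi G_T(r). \tag{16}$$

*Step 3: The outage tail.* Let $d=1$. If two gaps share an endpoint, then $y_\xi=\pm r$ and $\dot y_\xi=0$ there. In that case $\xi$ is a critical value of $2(c\mp r)/t^2$, which has probability zero. Almost surely, therefore, $2G_T(r)$ is at most the number of solutions in $[1,T]$ of the two equations $c(t)\mp r=\xi t^2/2$.

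Apply Lemma 5.1 to $c-r$ and $c+r$. It gives $\mathbb E_\xi G_T(r)\le\log_\rho T+C$, uniformly in $r$. By (15) and (16),

$$\mathbb E_\xi X_T\le\theta\ln T+C.$$

The bounded density of $\pi$ gives $\mathbb E_\xi\ln|z-\xi|\ge-C$ for all real $z$. Hence $\mathbb E_\xi\ln|y_\xi(t)|\ge2\ln t-C$. For $m\ge0$ and $t\ge1$, Jensen's inequality yields

$$\mathbb E\big[|y(\tau_j+t)|^m\mathbf 1_{\{D_j>t\}}\mid\mathcal F_j\big]=\mathbb E_\xi\big[|y_\xi(t)|^me^{-X_t}\big]\ge C^{-1}t^{2m-\theta}. \tag{17}$$

The case $m=0$ is (a).

*Step 4: Summing over outages.* Put $K(T)=\sum_{j\ge0}\Pr\{\tau_j\le T\}$. Sum (14) and (17) over the outages that begin by time $T$. Since outages are disjoint and cover the time axis,

$$\int_0^T\Pr\{|y(t)|\le\Delta\}\,dt\le C\sqrt\Delta\,K(T), \tag{18}$$

$$\int_0^{2T}\mathbb E|y(t)|^m\,dt\ge C^{-1}K(T)\int_1^Tt^{2m-\theta}\,dt. \tag{19}$$

Suppose that $m>0$ and $\mathbb E|y(t)|^m$ is bounded. By Markov's inequality, the left side of (18) is at least $T/2$ for some fixed $\Delta$. Thus $K(T)/T$ is bounded away from zero. Now (19) forces $\int_1^\infty t^{2m-\theta}dt<\infty$, that is, $\theta>2m+1$. This proves (b).

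If $\theta\le1$, then (19) with $m=0$ gives $K(T)=o(T)$. Substituting in (18) proves (c). ∎

### Proof of Theorem 5.3

Keep the preceding notation. We show that $\mathbb E_\xi n_\infty(r)\le C(1+\sqrt r)$.

For a clocked scheme, $\mathcal T(\xi)\subset\{\delta,2\delta,\dots\}$. Hence

$$\mathbb E_\xi n_\infty(r)\le\sum_{k\ge1}\psi(r,k\delta)\le C\sqrt r.$$

This uses no bound on $\ddot c$.

Now let $d\ge2$. At the left endpoint of a gap, some coordinate $i$ of $y_\xi$ equals $\pm r$, and every other coordinate lies in $[-r,r]$. Fix $i$ and another index $i'$. The times at which coordinate $i$ equals $\pm r$ depend only on $\xi_i$. By Lemma 5.1, their expected number in $[2^l,2^{l+1}]$ is at most $C$.

Since $\xi_{i'}$ is independent of $\xi_i$, coordinate $i'$ lies in $[-r,r]$ at each such time with conditional probability at most $\psi(r,2^l)$. Using $\min\{1,v\}\le\sqrt v$,

$$\mathbb E_\xi G_\infty(r)\le C\sum_{l\ge0}\psi(r,2^l)\le C\sqrt r\sum_{l\ge0}2^{-l}.$$

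The claimed bound follows from (16).

In both cases, (15) gives $\mathbb E_\xi X_\infty\le C$. By (13) and Jensen's inequality, $\Pr\{D_j=\infty\mid\mathcal F_j\}\ge e^{-C}$. Thus $\Pr\{\tau_j<\infty\}\le(1-e^{-C})^j$ and $K(\infty)\le e^C$. Inequality (18) uses only (14), so it holds here and completes the proof. ∎

### Proof of Proposition 5.8

*The error bound.* Between receptions, $\ddot e=w$, so (10) is preserved. Every transmission occurs when $|y|\le r$. For the self-triggered scheme, this holds because the prediction error over a horizon $2\delta$ is at most $2\mu\delta^2=r/2$. After a reset,

$$|e^+|=|y|\le r=\tfrac12\mu a_0^2-H,\qquad |\dot e^+|\le2^{-R}\mu a\le\mu a^+.$$

Since $a^+\ge a_0$, resets also preserve (10).

*The sweep.* By symmetry, start at the lower corner at age $S$. Consider

$$c_1(a)=-\tfrac12\mu a^2+\tfrac12(1+\mu)(a-S)^2,\qquad c_2(a)=\tfrac12\mu a^2-\tfrac12(1+\mu)(\rho S-a)^2.$$

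Their second derivatives are $1$ and $-1$. At $a^*$, both have value $\mu^{3/2}(a^*)^2/(1+\mu)$ and slope $\sqrt\mu\,a^*$. They are therefore the two arcs of the sweep, and $c_2$ reaches the upper corner at age $\rho S$.

The function $\dot c+\mu a$ is largest at $a^*$, while $-\dot c+\mu a\le2\mu S$. Throughout the sweep, therefore,

$$|\dot c|+\mu a\le(\sqrt\mu+\mu)a^*=\sqrt\mu(1+\mu)\rho S. \tag{20}$$

*The trigger.* By (10) and $\ddot c\le1$,

$$y\le c+\tfrac12\mu a^2-H\le(a-S)^2-H.$$

Thus $|y|\le r$ requires $a-S\ge\delta$. Each rule sends at most one packet per sweep, so the MIET holds. In an uninterrupted sweep, $y$ changes sign, so the event trigger fires.

Suppose that the self-triggered scheme completes a sweep without transmitting. Let $t^*$ be a zero of $y$ in that sweep, and let $s$ be the last sampling instant with $s\le t^*-\delta$. The sweep began by time $t^*-\delta$, so nothing is sent in $(s,t^*]$.

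The sample after $s$ is either a silent one at $s+\delta>t^*-\delta$, or a transmission in $(t^*,s+2\delta]$. In both cases $t^*\in[s+\delta,s+2\delta]$ and $|\tilde y(t^*)|\le r/2$. So $t^*$ was eligible, and the rule would have transmitted in $(s,t^*]$. This is a contradiction.

*The return.* Braking takes time $|\dot\zeta|/(1-\mu)$ and moves $\zeta$ by $\dot\zeta^2/(2(1-\mu))$. A rest-to-rest move of length $L$ takes time $2\sqrt{L/(1-\mu)}$. The return therefore lasts at most

$$\frac{(1+\sqrt2)|\dot\zeta^+|}{1-\mu}+2\sqrt{\frac{|\zeta^+|}{1-\mu}}.$$

Here $|\zeta^+|=\mu(a^+)^2/2$ and $a^+\le2^{-R}\rho S+a_0$. By (11) and (20),

$$|\dot\zeta^+|\le\max\{|\dot c^+|,\mu a^+\}\le\sqrt\mu(1+\mu)\rho S+\mu a_0.$$

Adding the return time to $a^+$ gives at most $\rho\eta S+C$, with $\eta$ as in (7). This proves (12). ∎

### Proof of Theorem 5.5

Let sweep $n\ge0$ begin at time $s_n$, and let $\mathcal G_n$ be the history up to that time. By Proposition 5.8, its packet arrives with probability at least $p_r$, given $\mathcal G_n$.

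(a) Let $S$ be the starting age of the first sweep after $\tau_j$. It is $\mathcal F_j$-measurable. The age is never less than the time elapsed in the outage. Hence, if $D_j>T\ge S$, the first $\lfloor\log_\rho(T/S)\rfloor$ sweeps all failed. Therefore

$$\Pr\{D_j>T\mid\mathcal F_j\}\le e^{g(r)}(S/T)^{g(r)/\ln\rho}.$$

The bound is trivial for $T<S$.

(b) Condition (8) implies $\eta<1$ and

$$\lambda_0:=\rho(1-p_r+p_r\eta^\kappa)^{1/\kappa}<1.$$

By (12) and Minkowski's inequality, $\mathbb E[S_{n+1}^\kappa\mid\mathcal G_n]^{1/\kappa}\le\lambda_0S_n+C$. Fix $\lambda\in(\lambda_0,1)$. For a sufficiently large $L\ge S_0$,

$$\mathbb E[S_{n+1}^\kappa\mid\mathcal G_n]\le\lambda^\kappa\max\{S_n,L\}^\kappa. \tag{21}$$

Call an index $i$ *low* if $S_i\le L$. For a low $i$, let $i'$ be the next low index and put $Z_i=\sum_{i\le n<i'}S_n$. Induction using (21) gives

$$\mathbb E\big[S_{i+l}^\kappa\mathbf 1_{\{i+l<i'\}}\mid\mathcal G_i\big]\le(\lambda^lL)^\kappa,\qquad l\ge0.$$

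A second use of Minkowski's inequality yields

$$\mathbb E[Z_i^\kappa\mid\mathcal G_i]\le\big(L/(1-\lambda)\big)^\kappa. \tag{22}$$

Since $S_n\ge a_0$, Proposition 5.8 gives $\delta\le s_{n+1}-s_n\le CS_n$. At time $s_n$, (10) gives $|y|\le\mu S_n^2$ and $|\dot y|\le2\mu S_n$. As $|\ddot y|\le2$, it follows that $|x|\le CS_n^2$ on $[s_n,s_{n+1}]$.

Fix $t\ge s_0$, and let $i$ be the last low index with $s_i\le t$. Then $t-s_i\le CZ_i$ and $|x(t)|\le CZ_i^2$. So $|x(t)|\ge\Delta$ implies $CZ_i\ge\sqrt\Delta+t-s_i$. Apply Markov's inequality conditionally on $\mathcal G_i$, using (22), and sum over $i$. Since the $s_i$ are $\delta$-separated,

$$\Pr\{|x(t)|\ge\Delta\}\le C\,\mathbb E\sum_{i:\,s_i\le t}(\sqrt\Delta+t-s_i)^{-\kappa}\le C\sum_{l\ge0}(\sqrt\Delta+l\delta)^{-\kappa}\le C\Delta^{-(\kappa-1)/2}.$$

Before the deterministic time $s_0$, the state is uniformly bounded. ∎

### Proof of Corollary 5.6

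The inequality $\theta>\kappa$ is equivalent to $p>1-\rho^{-\kappa}$. Necessity therefore follows from Theorem 5.2(b) and (c).

The sufficient condition is (8) with $r=0$. Being strict, it also holds for some $\kappa'>2m+1$. Theorem 5.5(b) then gives a uniform tail exponent $(\kappa'-1)/2>m$, which implies $m$-stability.

For (9), note that $\theta\sim g(0)/(2\sqrt\mu)$ and that $\eta\le3/4$ for small $\mu$. Put

$$\varepsilon=\frac{e^{g(0)}(3/4)^{\theta-1}}{\ln\rho},\qquad \kappa=\theta-\varepsilon.$$

Then $\varepsilon=O(e^{-b/\sqrt\mu})$ for some $b>0$, so $\kappa\ge\theta-1>1$ for small $\mu$. Since $\rho^\theta=e^{g(0)}=1/(1-p)$,

$$\rho^\kappa(1-p+p\eta^\kappa)\le\rho^{-\varepsilon}(1+\varepsilon\ln\rho)<1.$$

This is (8). Hence $(\theta-1-\varepsilon)/2\le m^*\le(\theta-1)/2$. ∎
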